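\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Full}{\mathsf{Full}}
\newcommand{\Diff}{\mathsf{Diff}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Pipelined Gradient Coding with\\ Short Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributed training is slowed down both by straggling workers and by the upload of gradients. Gradient coding can tolerate $s$ stragglers with uploads $m$ times shorter than a gradient, but exact linear codes then make each worker evaluate $s+m$ dataset partitions per iteration. Pipelined gradient coding (PGC) needs one evaluation per step, but uploads whole gradients. In this paper, we obtain both savings together, at an accelerated rate. We propose multilevel PGC for $n$ workers, any $m\le n$, and $s\le n/2$ stragglers per step, chosen arbitrarily but independently of the scheme's randomness. Each worker stores $O(1+s+m/\sqrt n)$ partitions. In each step it evaluates one of them and uploads a $1/m$ fraction of a gradient. For smooth convex losses with a strongly convex average and condition number $\kappa$, the scheme reaches expected relative error $\epsilon$ in $O((s+\sqrt n+\sqrt\kappa\log^2n)\log\frac1\epsilon)$ steps, with no assumption that partitions are similar. The factor $\log^2n$ disappears if $m\le n/\log^4n$. For $m=n$, $s\le\sqrt n$ and $\kappa\ge n$, this beats the optimal rate of unbiased compression without replication by a factor of order $\sqrt n/\log^2 n$. We also prove a lower bound for zero-respecting schemes that upload coordinate blocks chosen independently of the data. In this class, with storage $c\ge\max\{3,6s\}$ and large enough $\kappa$, $1/\epsilon$ and dimension, the optimal slowdown over Nesterov's method is $1+m/(c\sqrt n)$, up to a factor $O(\log^2n)$.
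\end{abstract}

\section{Introduction}

Large models are commonly trained by splitting the dataset into $n$ partitions and handing them to $n$ \emph{workers}, which send gradients to a \emph{master}. The duration of a step then depends on how many partitions a worker evaluates, how long its upload is, and how long the master waits for slow workers, known as \emph{stragglers}.

Gradient coding (GC)~\cite{Tandon} replicates the partitions so that the master can ignore any $s$ workers. Ye and Abbe~\cite{YeAbbe} showed that replication can also shorten every upload by a factor $m$, and they determined the price. A linear code recovers the exact gradient if and only if each worker handles
\begin{equation}
c\ge s+m
\label{eq:ya}
\end{equation}
partitions. The worker stores all $c$ of them and evaluates all of them in every iteration. Time saved on the network is thus paid for in computation.

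Su and Li~\cite{PGC} observed that storing a partition does not oblige a worker to evaluate it in every step. In their pipelined gradient coding (PGC), a worker evaluates one partition per step and fills in the others with stale gradients. However, PGC addresses only the term $s$ in~\eqref{eq:ya}, as its uploads have full length. Its analysis also assumes that every partition gives an unbiased gradient and that the effect of staleness is small, and the resulting rate is not accelerated.

In this paper, we show that pipelining can remove the computational price of both terms. We propose multilevel pipelined gradient coding (MPGC), in which a worker evaluates one partition and uploads a $1/m$ fraction of a gradient per step, for any $m\le n$. The stragglers may change in every step and may be chosen by an adversary who knows the data but not the scheme's random choices. Suppose that the losses are smooth and convex, and that their average is strongly convex with condition number $\kappa$. For any integer $b$ with $\max\{1,2s\}\le b\le n$, MPGC stores fewer than $3b$ partitions per worker and reaches expected relative error $\epsilon$ in
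\begin{gather*}
O\Big(\big(b+\tfrac mb+H\sqrt\kappa\big)\log\tfrac1\epsilon\Big)\ \text{steps, where}\\
H=O\Big(1+\frac{m}{b\sqrt n}+\sqrt{\frac mn}\,\log^2n\Big).
\end{gather*}
Nesterov's method, with full uploads and no stragglers, takes $O(\sqrt\kappa\log\frac1\epsilon)$ steps. Hence $H$ is the slowdown caused by short messages, and stragglers contribute only an additive term.

With storage $O(s+\sqrt n)$ and $m=n$, all workers \emph{together} upload a single gradient's worth of data per step, and the slowdown is $O(\log^2n)$. Without replication, the optimal slowdown of unbiased compression at this message length is of order $\sqrt n$~\cite{HHY}.

We further show that the term $1+m/(b\sqrt n)$ is necessary, on ill-conditioned high-dimensional problems at high accuracy, within a class of sparsifying schemes that contains MPGC. For smooth non-convex losses, a variant of MPGC has slowdown $O(H)$ over gradient descent.

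\section{Related Work}

GC and its fractional repetition (FR) and cyclic repetition (CR) placements were introduced in~\cite{Tandon}, and expander placements were proposed for approximate recovery in~\cite{Raviv}. Following~\cite{YeAbbe}, short uploads have been obtained by combining FR with a linear code~\cite{Kadhe}, by approximate codes~\cite{Munim}, and by compressing coded gradients with error feedback~\cite{COCO}. In these schemes, a worker combines fresh gradients of all its partitions in each iteration. Sequential GC~\cite{Sequential} spreads a sequence of exact gradient computations over time, and PGC~\cite{PGC} spreads the evaluations of one training process over time. Neither aims at shorter uploads.

Another line of work compresses gradients without replicating data. With $m$-fold sparsification, ADIANA~\cite{ADIANA} takes about $(m+(1+m/\sqrt n)\sqrt\kappa)\log\frac1\epsilon$ steps. He, Huang and Yuan~\cite{HHY} proved this rate and a matching lower bound for linear-span methods with independent unbiased compressors. In that model, compression saves at most a factor of order $\sqrt n$ in total upload. MARINA~\cite{MARINA} has the same slowdown $1+m/\sqrt n$ for non-convex losses. Better rates are known when the local losses are similar~\cite{PermK,Bylinkin}. In particular, Szlendak et al.~\cite{PermK} showed that when workers cover different coordinates, the compression error depends only on how much their vectors differ. We use this idea, but we do not assume similarity. We create it by replication and account for the evaluations that this costs.

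Our optimizer also builds on known tools. Telescoping estimates of different accuracies come from multilevel Monte Carlo~\cite{Giles} and nested variance reduction~\cite{SNVRG}, and our non-convex variant follows the latter. Pulling the iterate toward an anchor is the negative momentum of Katyusha~\cite{Katyusha}. Deriving acceleration from optimistic online learning~\cite{Rakhlin} follows~\cite{Cutkosky,Joulani}. Our lower bound adapts Nesterov's chain~\cite{Nesterov}, its splitting between machines~\cite{Arjevani}, and the sparsification argument of~\cite{HHY} to replicated data. The new components are an unbiased straggler-tolerant code whose variance falls quadratically with its duration, and an accelerated method that can exploit this decay.

\section{Preliminary and Motivation}
\label{sec:background}

We minimize $F(\beta)=\frac1n\sum_{i=0}^{n-1}F_i(\beta)$ over $\beta\in\mathbb R^p$, where $n\ge2$ and $F_i$ is the loss on partition $D_i$. Every $\nabla F_i$ is $L$-Lipschitz. Except in Theorem~\ref{thm:nonconvex}, every $F_i$ is convex, $F$ is $\lambda$-strongly convex with minimizer $\beta^*$, and $\kappa=L/\lambda$. An output $\beta$ has \emph{relative error} $\epsilon$ if
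\[
\E[F(\beta)]-F(\beta^*)\le\epsilon\,\big(F(\beta^{(0)})-F(\beta^*)\big).
\]

Let $1\le m\le n$. After padding, the coordinates are split into $m$ \emph{blocks} of length $p/m$, and $v[r]$ denotes block $r$ of a vector $v$. Each of the workers $W_0,\ldots,W_{n-1}$ stores at most $c$ partitions. One \emph{step} proceeds as follows.
\begin{enumerate}
\item The master broadcasts at most one vector in $\mathbb R^p$ and the list of stragglers of the previous step.
\item Each worker evaluates the gradient of at most one stored partition at one point.
\item Each worker uploads at most $p/m$ real numbers. The uploads of at most $s$ stragglers are lost.
\end{enumerate}
As in~\cite{PGC}, a straggler still completes its evaluation. As in~\cite{YeAbbe,HHY}, the broadcast is not compressed. Each worker shares its random seed with the master, so sampled indices need not be sent. The sequence of straggler sets is \emph{oblivious}: it may depend on the losses and the placement, but not on the seeds. We fix an arbitrary such sequence, and take all expectations over the seeds.

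To see why pipelining should help, suppose that we spend about $k$ steps on one coded gradient. Each worker can then average $k$ sampled partitions, and it can also upload $k$ blocks. Every block is reported by about $nk/m$ workers, so it is estimated from $nk^2/m$ samples. We may therefore hope for a relative variance of $m/(nk^2)$, whereas a larger batch alone, or a longer upload alone, gains only a factor $k$.

Two obstacles stand in the way. Under FR or CR, the average of a worker's partitions can be far from the global average, however many of them it samples. In addition, stragglers bias the estimate, and acceleration is sensitive to bias. Section~\ref{sec:code} removes both obstacles. Section~\ref{sec:MPGC} then shows how to keep training at full speed although accurate estimates take many steps.

\section{Coded Gradients with Short Messages}
\label{sec:code}

\subsection{Dataset Placement}

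Fix an integer $b$ with $\max\{1,2s\}\le b\le n$, and let
\[
K=b+m/b,\qquad\text{so that }2\le K\le n+1.
\]
We superpose two placements. The first is FR. We split $\{0,\ldots,n-1\}$ into \emph{groups} of sizes between $b$ and $2b-1$, and $W_j$ stores $D_i$ whenever $i$ and $j$ are in the same group. In any step, at least $b/2$ workers of each group respond, and so do at least $n/2$ workers overall.

The second placement is an expander. For $b\ge3$, there are $b$ permutation matrices of order $n$ whose sum has all nontrivial singular values at most $2\sqrt{b-1}$~\cite[Theorem~1.1]{MSS}. Let $M$ be their average, and let $M=I$ if $b\le2$. In both cases $M$ is doubly stochastic, has at most $b$ nonzero entries per row, and satisfies
\begin{equation}
\big\|M-\tfrac1n\one\one^{\!\top}\big\|^2\le4/b
\label{eq:expander}
\end{equation}
in spectral norm. Worker $W_j$ also stores every $D_i$ with $M_{ji}>0$. In total it stores fewer than $3b$ partitions.

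\subsection{Coding Scheme}

We use two procedures. The first, $\Full(x)$, recovers $\nabla F(x)$ exactly. Each worker adds up $\nabla F_i(x)$ over its group, one partition per step. In each later step, the blocks of the group's sum that the master still lacks are assigned to the group's workers in round-robin order, and each worker uploads its assigned block.

The second, $\Diff_k(x,y)$, estimates $\nabla F(x)-\nabla F(y)$ for an integer $k\ge1$. Let $u_i=\nabla F_i(x)-\nabla F_i(y)$. All draws below are independent.

\textbf{Encoding.} Worker $W_j$ draws $k$ indices from the distribution given by row $j$ of $M$. In $2k$ steps it computes the average $v_j$ of the corresponding vectors $u_i$. The blocks are split into at most $k$ \emph{chunks}, each of at most $q=\lceil m/k\rceil$ blocks. Every chunk $C$ is then handled in three steps, one for uploading and two for correction.

\textbf{Uploading.} Each $W_j$ draws a uniform $r\in C$ and uploads $v_j[r]$. Let $A$ be the set of workers that respond, and let $\rho=1-(1-1/|C|)^{|A|}$. For each $r\in C$, the master averages the received versions of block $r$ and divides by $\rho$. It calls the result $X[r]$, with $X[r]=0$ if no version arrived.

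\textbf{Correction.} Once $A$ has been broadcast, every worker can compute the weight that the upload missed on each partition,
\[
\delta_i=\frac1n-\frac1{|A|}\sum_{j\in A}M_{ji}.
\]
For a group $G$, let $\omega_G=\sum_{i\in G}\delta_i^2$. If $\omega_G>0$, each worker $W_j$ in $G$ draws $i\in G$ with probability $\delta_i^2/\omega_G$ and a uniform $r\in C$. It computes $u_i$ in two steps and uploads $u_i[r]$. The master forms the vector $Z_j$ that equals $|C|\,\omega_G\,u_i[r]/\delta_i$ on block $r$ and is zero elsewhere. It averages the received $Z_j$ within each group and adds these averages to $X$. This gives the output on chunk $C$.

\subsection{Error Analysis}

\begin{lemma}
\label{lem:full}
$\Full(x)$ returns $\nabla F(x)$ within $4K$ steps.
\end{lemma}

Lemma~\ref{lem:full} alone gives a slowdown of $K\ge2\sqrt m$, so we can afford exact gradients only rarely. For the second procedure, define
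\[
\sigma^2(x,y)=\frac1n\sum_i\|\nabla F_i(x)-\nabla F_i(y)\|^2 .
\]

\begin{lemma}
\label{lem:diff}
$\Diff_k(x,y)$ takes at most $5k$ steps. Its output has mean $\nabla F(x)-\nabla F(y)$ and mean squared error at most $V(k)\sigma^2(x,y)$, where
\[
V(k)=\frac{320}{n}\Big\lceil\frac mk\Big\rceil\Big(\frac1k+\frac1b\Big).
\]
\end{lemma}

Lemma~\ref{lem:diff} gives $V(k)=O(m/(nk^2))$ for $k\le\min\{b,m\}$, with no bias under any oblivious straggler sequence. The expander makes the workers' vectors nearly agree, and it also makes $\delta$ so small that one extra sample per worker and chunk corrects it. The two lemmas are proved in Appendices~\ref{app:full} and~\ref{app:diff}.

\section{Multilevel Pipelined Gradient Coding}
\label{sec:MPGC}

\subsection{Motivation}

If the model is to be updated once every $O(1)$ steps on average, an estimate that costs $k$ steps must be reused for about $k$ updates. Its error is then added $k$ times, which multiplies its square by $k^2$. Since $k^2V(k)=O(m/n)$ in the range above, we can hope to afford this reuse at every scale. MPGC therefore keeps one stale estimate for each dyadic scale, and each estimate corrects the next staler one.

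The difficulty is that a stale estimate is unbiased only when it is first used. Afterwards, the iterates depend on its error. We control this dependence with two terms per scale. One pulls the iterate toward a recent average. The other gives extra weight to the gradients of the current window and withdraws that weight when the window ends.

\subsection{Training Scheme}

Let $J=\lceil\log_2K\rceil$. For the levels $\ell=0,\ldots,J$, define weights
\[
\pi_\ell\ \propto\ \frac1{J+1}+2^{-\ell/3}+2^{-(J-\ell)/3},\qquad\sum_{\ell=0}^J\pi_\ell=1,
\]
and set $\theta_\ell=\pi_\ell/2^\ell$ and $k_\ell=\lceil2^\ell\pi_\ell\rceil$. Note that $k_0=1$. The ratio of consecutive weights lies in $[2^{-1/3},2^{1/3}]$, so
\begin{equation}
2^{2/3}\le\theta_\ell/\theta_{\ell+1}\le3.
\label{eq:ratio}
\end{equation}
Define $H\ge1$ and two step sizes by
\[
H^2=\max\Big\{\frac1{\theta_0^2},\ \max_\ell\frac{V(k_\ell)}{\theta_\ell^2}\Big\},\ \ a=\frac1{60H\sqrt\kappa},\ \ \eta=\frac a\lambda .
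\]

An \emph{epoch} starts from a point $\beta^{(0)}$ and runs iterations $t=1,\ldots,T$, where $T$ is the least multiple of $2^J$ with $T\ge4/a$. At level $\ell$, the iterations are split into consecutive \emph{windows} of length $2^\ell$, and $I_\ell(t)$ is the window containing $t$. The \emph{anchor} $w_\ell^{(t)}$ is the average of the iterates $\beta^{(\tau)}$ over the window preceding $I_\ell(t)$, or $\beta^{(0)}$ if there is none. In particular, $w_0^{(t)}=\beta^{(t-1)}$. Iteration $t$ has three parts, and every call uses fresh randomness.

\textbf{Refresh.} If $t$ begins a window of level $J$, call $\Full(w_J^{(t)})$. For each $\ell<J$, set $\Delta_\ell^{(t)}=\Diff_{k_\ell}(w_\ell^{(t)},w_{\ell+1}^{(t)})$ if $t$ begins a window of level $\ell$, and keep the stale value $\Delta_\ell^{(t)}=\Delta_\ell^{(t-1)}$ otherwise. Let
\begin{equation}
h^{(t)}=\nabla F(w_J^{(t)})+\sum_{\ell<J}\Delta_\ell^{(t)}.
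\label{eq:hint}
\end{equation}

\textbf{Update.} Using the estimates $\hat g^{(\tau)}$ of earlier iterations, set
\begin{align*}
z^{(t)}&=\beta^{(0)}-\eta\Big(2h^{(t)}+\sum_{\tau<t}\hat g^{(\tau)}+\sum_{\ell=0}^J\pi_\ell\!\!\sum_{\substack{\tau\in I_\ell(t)\\ \tau<t}}\!\!\hat g^{(\tau)}\Big),\\
\beta^{(t)}&=\frac{az^{(t)}+\sum_{\ell=0}^J\theta_\ell w_\ell^{(t)}}{a+\sum_{\ell=0}^J\theta_\ell}.
\end{align*}

\textbf{Estimate.} Set $d^{(t)}=\Diff_1(\beta^{(t)},\beta^{(t-1)})$ and $\hat g^{(t)}=h^{(t)}+d^{(t)}$.

The epoch returns $\frac1T\sum_{t=1}^T\beta^{(t)}$, from which the next epoch starts. A worker keeps only $O(1)$ vectors of length $p$, and the master keeps $O(J)$.

\subsection{Convergence Analysis}

The analysis has three ingredients: the cost of the schedule, the effect of the anchors, and the effect of stale errors.

\begin{lemma}
\label{lem:cost}
If $T$ is a multiple of $2^J$, then $T$ iterations take at most $24T$ steps. Moreover,
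\begin{equation}
H=O\Big(1+\frac m{b\sqrt n}+\sqrt{\frac mn}\,\log^2K\Big).
\label{eq:H}
\end{equation}
\end{lemma}

Here and below, hidden constants are absolute. Let $B(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$, and define
\begin{align*}
\mathcal B_\ell&=\theta_\ell\,\E\sum_{t=1}^TB(w_\ell^{(t)},\beta^{(t)}),\\
\mathcal R&=\E\sum_{t=1}^T\langle\nabla F(\beta^{(t)}),z^{(t)}-\beta^*\rangle .
\end{align*}

\begin{lemma}
\label{lem:anchor}
In every epoch,
\begin{multline*}
a\,\E\sum_{t=1}^T\big(F(\beta^{(t)})-F(\beta^*)\big)+\sum_{\ell=0}^J\mathcal B_\ell\\
\le F(\beta^{(0)})-F(\beta^*)+a\mathcal R .
\end{multline*}
\end{lemma}

Lemma~\ref{lem:anchor} reduces convergence to a bound on $\mathcal R$. It leaves a surplus $\mathcal B_\ell$ at every level, which will pay for the stale errors
\[
e_\ell^{(t)}=\Delta_\ell^{(t)}-\big(\nabla F(w_\ell^{(t)})-\nabla F(w_{\ell+1}^{(t)})\big).
\]
For a random sequence $v$, we write $\tn v^2=\E\sum_{t=1}^T\|v^{(t)}\|^2$.

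\begin{lemma}
\label{lem:regret}
In every epoch,
\[
\mathcal R\le\frac{\|\beta^{(0)}-\beta^*\|^2}{2\eta}+2\eta\tn d^2+201\eta\sum_{\ell<J}\frac{\tn{e_\ell}^2}{\theta_\ell}.
\]
\end{lemma}

Lemma~\ref{lem:regret} is the central estimate. An error kept for $2^\ell$ iterations is charged $O(\eta4^\ell/\pi_\ell)$ times its squared norm, even though the iterates react to it. This quadratic growth is what the quadratic decay in Lemma~\ref{lem:diff} can offset.

\begin{theorem}
\label{thm:main}
Assume that every $F_i$ is convex with an $L$-Lipschitz gradient and that $F$ is $\lambda$-strongly convex. Let $1\le m\le n$, $\max\{1,2s\}\le b\le n$ and $0<\epsilon\le\frac12$. For every oblivious sequence of at most $s$ stragglers per step, MPGC reaches relative error $\epsilon$ within
\[
O\Big(\Big(b+\frac mb+H\sqrt\kappa\Big)\log\frac1\epsilon\Big)
\]
steps, where $H$ satisfies~\eqref{eq:H}. Each worker stores fewer than $3b$ partitions, and in each step it evaluates at most one gradient and uploads at most $p/m$ numbers.
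\end{theorem}

For $s\le n/2$, the choice $b=\max\{2s,\lceil m/\sqrt n\rceil\}$ gives storage $O(1+s+m/\sqrt n)$, $K=O(s+\sqrt n)$ and $H=O(1+\sqrt{m/n}\log^2n)$. This is the bound in the abstract. At the other end, $b=1$ and $s=0$ recover the rate of ADIANA.

The same code applies without convexity. In this variant, the anchor $w_\ell^{(t)}$ is the iterate at the first iteration of $I_\ell(t)$. We compute $h^{(t)}$ by the refresh rule~\eqref{eq:hint} and set $\beta^{(t+1)}=\beta^{(t)}-h^{(t)}/(2LH)$, starting from $\beta^{(1)}$.

\begin{theorem}
\label{thm:nonconvex}
Assume that every $\nabla F_i$ is $L$-Lipschitz and that $F$ is bounded below. Let $m$, $b$ and the stragglers be as in Theorem~\ref{thm:main}, and let $T$ be any positive multiple of $2^J$. Within $24T$ steps, the variant achieves
\[
\frac1T\sum_{t=1}^T\E\|\nabla F(\beta^{(t)})\|^2\le\frac{4LH\,(F(\beta^{(1)})-\inf F)}{T}.
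\]
\end{theorem}

Appendices~\ref{app:cost}--\ref{app:nonconvex} prove Lemmas~\ref{lem:cost}--\ref{lem:regret} and the two theorems, in this order.

\section{Optimality and Comparison}

\subsection{Lower Bound}

We say that a worker or the master \emph{knows} a coordinate once it has evaluated or received a vector that is nonzero there. A scheme in the model of Section~\ref{sec:background}, with a fixed placement and $\beta^{(0)}=0$, is \emph{sparsifying} if it has two properties.
\begin{enumerate}
\item Each upload is one block of a vector, and the index of the block is determined by the seeds and the straggler sequence.
\item It is zero-respecting~\cite{Carmon}: evaluation points, uploads, broadcasts and the output are supported on coordinates known to the party that forms them.
\end{enumerate}
MPGC is sparsifying, and so is ADIANA with random block sparsification. Codes that mix different blocks, such as~\cite{YeAbbe}, and data-dependent compressors are outside this class.

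\begin{theorem}
\label{thm:lower}
Let $1\le m\le n$, $\kappa\ge3n$, $0<\epsilon\le(2\kappa)^{-2}$ and $p\ge m\sqrt\kappa\ln\frac1\epsilon$. Suppose that a sparsifying scheme with at most $c$ partitions per worker reaches relative error $\epsilon$ in $N$ steps, for all losses as in Theorem~\ref{thm:main}. Then, even without stragglers,
\[
N=\Omega\Big(\Big(1+\frac m{c\sqrt n}\Big)\sqrt\kappa\,\log\frac1\epsilon\Big).
\]
\end{theorem}

\begin{corollary}
\label{cor:tight}
Assume in addition that $c\ge\max\{3,6s\}$, $c\le n$ and $\kappa\ge s^2$. Against $s$ oblivious stragglers per step, MPGC with storage at most $c$ matches Theorem~\ref{thm:lower} within a factor $O(\log^2n)$. It does so within a constant factor if $m\le n/\log^4n$ or $c\le\sqrt m/\log^2n$.
\end{corollary}

Both statements are proved in Appendix~\ref{app:lower}. In this setting, storage of order $m/\sqrt n$ is the threshold, up to logarithms, at which short messages stop slowing down training. Exact linear recovery in every step needs storage $m$ by~\eqref{eq:ya}.

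\subsection{Comparison with Other Schemes}

\begin{table}[t]
\centering
\caption{Guarantees with one evaluation and $p/m$ uploaded numbers per worker and step. Constants and the factor $\log\frac1\epsilon$ are omitted.}
\label{tab:compare}
\footnotesize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lll}
\hline
Scheme & Storage & Steps\\
\hline
Uncoded ($s=0$) & $1$ & $m\sqrt\kappa$\\
Ye--Abbe~\cite{YeAbbe} & $s+m$ & $(s+m)\sqrt\kappa$\\
$\Full$ alone & $s+\sqrt m$ & $(s+\sqrt m)\sqrt\kappa$\\
ADIANA ($s=0$) & $1$ & $m+(1+\frac m{\sqrt n})\sqrt\kappa$\\
MPGC & $1+s+\frac m{\sqrt n}$ & $s+\sqrt n+(1+\sqrt{\frac mn}\log^2n)\sqrt\kappa$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tab:compare} compares the guarantees. Its first three rows run Nesterov's method on exact gradients. When $m=\Theta(n)$, $s\le\sqrt n$ and $\kappa\ge n$, every baseline has a bound of order at least $\sqrt{n\kappa}$, while MPGC has $\sqrt\kappa\log^2n$. The exact codes keep one advantage: they also tolerate stragglers that adapt to the execution.

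\section{Conclusion}

We presented MPGC, which combines one evaluation per step with uploads up to $n$ times shorter than a gradient. For smooth convex losses with a strongly convex average and oblivious stragglers, it keeps Nesterov's rate up to a factor $O(\log^2n)$ and an additive term, using storage $O(1+s+m/\sqrt n)$. Our results are theoretical, and the constants are not optimized. It remains open whether the logarithmic factor is needed when $m$ is close to $n$, and whether Theorem~\ref{thm:lower} holds for arbitrary encodings.

\appendices

\section{Proof of Lemma~\ref{lem:full}}
\label{app:full}

Fix a group $G$. Its evaluations take fewer than $2b$ steps. While at least $|G|$ blocks are missing, its workers upload distinct blocks, so at least $b/2$ new blocks arrive per step. This lasts at most $2m/b$ steps. Afterwards fewer than $2b$ blocks are missing, and at least one of them arrives per step. The groups work in parallel, so the master has all group sums after at most $4b+2m/b\le4K$ steps. It adds them and divides by $n$. \hfill$\blacksquare$

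The duration of $\Full$ depends only on the straggler sequence, and that of $\Diff_k$ is fixed. Hence the straggler sets met by any call in MPGC do not depend on the seeds, and Lemma~\ref{lem:diff} applies to each call conditionally on all earlier ones.

\section{Proof of Lemma~\ref{lem:diff}}
\label{app:diff}

The procedure takes at most $2k+3k$ steps. Write $\Var Y=\E\|Y-\E Y\|^2$ for a random vector $Y$. Let $\bar u=\frac1n\sum_iu_i$, $\mu_j=\E v_j=\sum_iM_{ji}u_i$ and $\sigma_r^2=\frac1n\sum_i\|u_i[r]\|^2$. Put $\phi=\frac qn(\frac1k+\frac1b)$. Since the columns of $M$ sum to one, and by~\eqref{eq:expander},
\begin{equation}
\frac1n\sum_j\Var v_j[r]\le\frac{\sigma_r^2}k,\quad
\frac1n\sum_j\|\mu_j[r]-\bar u[r]\|^2\le\frac{4\sigma_r^2}b.
\label{eq:spread}
\end{equation}
Fix a chunk $C$ with responding set $A$, and let $\mu_A=\frac1{|A|}\sum_{j\in A}\mu_j$. As $|A|\ge n/2$, Jensen's inequality gives $\|\mu_A[r]\|^2\le2\sigma_r^2$.

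\emph{Uploading.} Fix $r\in C$. Let $\nu$ be the number of received versions of block $r$, and let $Y$ be their average. Given $\nu\ge1$, the senders form a uniform $\nu$-subset of $A$, independent of the vectors $v_j$. Thus $\E[Y\mid\nu]=\mu_A[r]$. Sampling without replacement has at most the variance of sampling with replacement, so
\begin{align*}
\Var(Y\mid\nu)&\le\frac1{\nu|A|}\sum_{j\in A}\big(\Var v_j[r]+\|\mu_j[r]-\mu_A[r]\|^2\big)\\
&\le\frac8\nu\Big(\frac1k+\frac1b\Big)\sigma_r^2 .
\end{align*}
For the last inequality, we replaced $\mu_A$ by $\bar u$, which can only increase the sum, and used~\eqref{eq:spread}.

The count $\nu$ is binomial with parameters $|A|$ and $1/|C|$, and $\Pr[\nu\ge1]=\rho$. Therefore
\[
\E\Big[\frac{\one_{\nu\ge1}}{\nu}\Big]\le\E\frac2{\nu+1}\le\frac{2|C|}{|A|+1}\le\frac{4q}n .
\]
Also $1-\rho\le e^{-n/(2q)}$. Since $q\le n$, this gives $\rho>1/3$. Since $e^{-x}\le x^{-2}$ for $x>0$ and $\frac qn\le\frac m{kn}+\frac1n\le\frac1k+\frac1b$, it also gives $1-\rho\le4\phi$. It follows that $X[r]=\one_{\nu\ge1}Y/\rho$ has mean $\mu_A[r]$, and
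\begin{align*}
\Var X[r]&=\frac{\E[\one_{\nu\ge1}\Var(Y\mid\nu)]}{\rho^2}+\frac{1-\rho}\rho\|\mu_A[r]\|^2\\
&\le(288+24)\,\phi\,\sigma_r^2 .
\end{align*}

\emph{Correction.} By definition, $\bar u-\mu_A=\sum_i\delta_iu_i$. With $\one_A$ the indicator vector of $A$,
\[
\delta=\big(M-\tfrac1n\one\one^{\!\top}\big)^{\!\top}\Big(\frac\one n-\frac{\one_A}{|A|}\Big).
\]
The last vector has squared norm $\frac1{|A|}-\frac1n\le\frac{2s}{n^2}\le\frac b{n^2}$. By~\eqref{eq:expander}, $\omega_G\le\|\delta\|^2\le4/n^2$ for every group $G$.

Let $u_i[C]$ be the restriction of $u_i$ to $C$. For a worker $W_j$ in a group with $\omega_G>0$,
\[
\E Z_j=\sum_{i\in G}\delta_iu_i[C],\quad
\E\|Z_j\|^2\le|C|\,\omega_G\sum_{i\in G}\|u_i[C]\|^2 .
\]
The $Z_j$ are independent, and in each such group a fixed set of at least $b/2$ of them is averaged. So the sum of the group averages has mean $(\bar u-\mu_A)[C]$, and its variance is at most
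\[
\frac2b\cdot q\cdot\frac4{n^2}\sum_i\|u_i[C]\|^2\le8\phi\sum_{r\in C}\sigma_r^2 .
\]
The correction is independent of $X$. The output on $C$ thus has mean $\bar u[C]$ and variance at most $320\phi\sum_{r\in C}\sigma_r^2$. The chunks occupy disjoint coordinates and $\sum_r\sigma_r^2=\sigma^2(x,y)$, so summing over chunks proves the lemma. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:cost}}
\label{app:cost}

The calls to $\Full$ take at most $4KT/2^J\le4T$ steps, and the estimates $d^{(t)}$ take at most $5T$. The other calls take at most $\sum_\ell5k_\ell T/2^\ell\le5T\sum_\ell(\pi_\ell+2^{-\ell})\le15T$.

Next, $V(k)\le\frac{320}n\big(\frac m{k^2}+\frac{1+m/b}k+\frac1b\big)$ and $k_\ell\ge2^\ell\pi_\ell$, so
\[
\frac{V(k_\ell)}{\theta_\ell^2}\le\frac{320}n\Big(\frac m{\pi_\ell^4}+\Big(1+\frac mb\Big)\frac{2^\ell}{\pi_\ell^3}+\frac{4^\ell}{b\pi_\ell^2}\Big).
\]
As $\sum_{i\ge0}2^{-i/3}<5$, the unnormalized weights sum to less than $11$. Hence $\pi_0\ge\frac1{11}$, $\pi_\ell\ge\frac1{11(J+1)}$ and $\pi_\ell\ge\frac1{11}2^{-(J-\ell)/3}$. The first bound gives $1/\theta_0^2\le121$. We apply the second to the term $m/\pi_\ell^4$ and the third to the other two terms. With $2^J<2K$, we obtain
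\[
H^2=O\Big(1+\frac{m(J+1)^4+(1+m/b)K+K^2/b}n\Big).
\]
Finally, $b,m\le n$ imply that both $(1+m/b)K$ and $K^2/b$ are $O(n+m^2/b^2)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:anchor}}
\label{app:anchor}

The update gives $a(\beta^{(t)}-z^{(t)})=\sum_\ell\theta_\ell(w_\ell^{(t)}-\beta^{(t)})$. By convexity and the definition of $B$,
\begin{align*}
&a\big(F(\beta^{(t)})-F(\beta^*)\big)\le a\langle\nabla F(\beta^{(t)}),\beta^{(t)}-\beta^*\rangle\\
&\quad=a\langle\nabla F(\beta^{(t)}),z^{(t)}-\beta^*\rangle\\
&\qquad+\sum_\ell\theta_\ell\big(F(w_\ell^{(t)})-F(\beta^{(t)})-B(w_\ell^{(t)},\beta^{(t)})\big).
\end{align*}
By Jensen's inequality, the sum of $F(w_\ell^{(t)})$ over a window of level $\ell$ is at most the sum of $F(\beta^{(t)})$ over the preceding window. Only the anchors of the first window and the iterates of the last window are left over, so
\[
\sum_t\big(F(w_\ell^{(t)})-F(\beta^{(t)})\big)\le2^\ell\big(F(\beta^{(0)})-F(\beta^*)\big).
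\]
We sum the first display over $t$, use $\sum_\ell2^\ell\theta_\ell=1$, and take expectations. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:regret}}
\label{app:regret}

Let $S^{(t)}=\sum_{\tau\le t}\hat g^{(\tau)}$, and let $S_\ell^{(t)}$ be the same sum restricted to $\tau\in I_\ell(t)$. Let $Q_\ell=\sum_I\|\sum_{t\in I}\hat g^{(t)}\|^2$, where $I$ ranges over the windows of level $\ell$. Since $\sum_\ell\pi_\ell=1$ and $h^{(t)}=\hat g^{(t)}-d^{(t)}$,
\begin{equation}
z^{(t)}=\beta^{(0)}-\eta\Big(S^{(t)}+\sum_\ell\pi_\ell S_\ell^{(t)}\Big)+2\eta d^{(t)}.
\label{eq:z}
\end{equation}

\emph{The estimated gradients.} Any finite sequence of vectors satisfies $\sum_t\langle y_t,\sum_{\tau\le t}y_\tau\rangle=\frac12\|\sum_ty_t\|^2+\frac12\sum_t\|y_t\|^2$. Applying this to the whole epoch and to every window,
\begin{align}
&\sum_t\langle\hat g^{(t)},z^{(t)}-\beta^*\rangle\notag\\
&\ =\langle S^{(T)},\beta^{(0)}-\beta^*\rangle-\frac\eta2\|S^{(T)}\|^2-\frac\eta2\sum_\ell\pi_\ell Q_\ell\notag\\
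&\qquad+\eta\sum_t\big(2\langle\hat g^{(t)},d^{(t)}\rangle-\|\hat g^{(t)}\|^2\big)\notag\\
&\ \le\frac{\|\beta^{(0)}-\beta^*\|^2}{2\eta}+\eta\sum_t\|d^{(t)}\|^2-\frac\eta2\sum_\ell\pi_\ell Q_\ell .
\label{eq:regret}
\end{align}

\emph{The errors.} By telescoping, $\hat g^{(t)}-\nabla F(\beta^{(t)})$ equals $\sum_{\ell<J}e_\ell^{(t)}$ plus the error of $d^{(t)}$. The latter has mean zero given $z^{(t)}$. So $\mathcal R$ is at most the expectation of~\eqref{eq:regret} plus $\sum_{\ell<J}|\mathcal E_\ell|$, where
\[
\mathcal E_\ell=\E\sum_t\langle e_\ell^{(t)},z^{(t)}-\beta^*\rangle .
\]
Fix $\ell<J$ and a window $I$ of level $\ell$, and condition on all iterations before $I$. This fixes the anchors of levels $\ell$ and $\ell+1$ on $I$. The error $e_\ell^{(t)}$ is constant on $I$ and has conditional mean zero. For $t\in I$, the conditioning also fixes $S^{(t)}-S_\ell^{(t)}$, and $S_j^{(t)}-S_\ell^{(t)}$ for every $j\ge\ell$. By~\eqref{eq:z}, we may therefore replace $z^{(t)}-\beta^*$ in $\mathcal E_\ell$ by
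\[
2\eta d^{(t)}-\eta\Big(S_\ell^{(t)}+\sum_j\pi_jS^{(t)}_{\min\{j,\ell\}}\Big).
\]
The Cauchy--Schwarz inequality gives
\begin{equation}
|\mathcal E_\ell|\le2\eta\,\tn{e_\ell}\Big(\tn d+\max_{j\le\ell}\tn{S_j}\Big).
\label{eq:cs}
\end{equation}

\emph{The partial sums.} We use a dyadic decomposition, as in the Rademacher--Menshov inequality. On the first half of a window of level $i+1$, the difference $S_{i+1}^{(t)}-S_i^{(t)}$ is zero. On the second half, it equals the sum of $\hat g$ over the first half. Thus $\tn{S_{i+1}-S_i}^2\le2^i\,\E Q_i$, and also $\tn{S_0}^2=\E Q_0$. With $\xi_i=(\pi_i\E Q_i)^{1/2}$, the triangle inequality yields
\[
\max_{j\le\ell}\tn{S_j}\le2\sum_{i\le\ell}\xi_i/\sqrt{\theta_i}.
\]
Let $\alpha_\ell=\tn{e_\ell}/\sqrt{\theta_\ell}$. By~\eqref{eq:ratio}, $\sqrt{\theta_\ell/\theta_i}\le2^{-(\ell-i)/3}$ for $i\le\ell$. Summing~\eqref{eq:cs} over $\ell$,
\begin{align*}
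\sum_{\ell<J}|\mathcal E_\ell|&\le2\eta\tn d\sum_{\ell<J}\sqrt{\theta_\ell}\,\alpha_\ell+4\eta\!\!\sum_{i\le\ell<J}\!\!2^{-(\ell-i)/3}\alpha_\ell\xi_i\\
&\le2\eta\tn d\,\|\alpha\|+20\eta\|\alpha\|\|\xi\|\\
&\le\eta\tn d^2+201\eta\|\alpha\|^2+\tfrac\eta2\|\xi\|^2 .
\end{align*}
The second line uses $\sum_\ell\theta_\ell\le1$, Cauchy--Schwarz for each fixed value of $\ell-i$, and $\sum_{i\ge0}2^{-i/3}<5$. The term $\frac\eta2\|\xi\|^2$ cancels the expectation of the last term of~\eqref{eq:regret}, which proves the lemma. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

We condition on the starting point of an epoch. Each $F_i$ is convex with an $L$-Lipschitz gradient, so averaging~\cite[Theorem~2.1.5]{Nesterov} over $i$ gives $\sigma^2(x,y)\le2LB(x,y)$. By Lemma~\ref{lem:diff} and the definition of $H$,
\[
\tn d^2\le(1+V(1))\,2L\,\mathcal B_0/\theta_0\le4LH^2\mathcal B_0 .
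\]
Comparing both anchors with $\beta^{(t)}$, we also have
\[
\sigma^2(w_\ell^{(t)},w_{\ell+1}^{(t)})\le4L\big(B(w_\ell^{(t)},\beta^{(t)})+B(w_{\ell+1}^{(t)},\beta^{(t)})\big).
\]
Lemma~\ref{lem:diff} and~\eqref{eq:ratio} now give
\begin{align*}
\frac{\tn{e_\ell}^2}{\theta_\ell}&\le\frac{4LV(k_\ell)}{\theta_\ell}\Big(\frac{\mathcal B_\ell}{\theta_\ell}+\frac{\mathcal B_{\ell+1}}{\theta_{\ell+1}}\Big)\\
&\le4LH^2(\mathcal B_\ell+3\mathcal B_{\ell+1}).
\end{align*}
We substitute these bounds into Lemma~\ref{lem:regret}. Since $2\cdot4+201\cdot16\le3600$, $3600\,a\eta LH^2=1$ and $a/\eta=\lambda$,
\[
a\mathcal R\le\frac\lambda2\|\beta^{(0)}-\beta^*\|^2+\sum_\ell\mathcal B_\ell .
\]
By strong convexity, the first term is at most $F(\beta^{(0)})-F(\beta^*)$. The second cancels in Lemma~\ref{lem:anchor}. By Jensen's inequality, the output of the epoch has relative error at most $2/(aT)\le\frac12$.

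Hence $\lceil\log_2\frac1\epsilon\rceil$ epochs suffice. Each has $T\le240H\sqrt\kappa+2K$ iterations and takes at most $24T$ steps by Lemma~\ref{lem:cost}. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:nonconvex}}
\label{app:nonconvex}

Lemmas~\ref{lem:full}--\ref{lem:cost} do not use convexity. Here we write $\eta=1/(2LH)$. Now $w_0^{(t)}=\beta^{(t)}$, so $e^{(t)}:=h^{(t)}-\nabla F(\beta^{(t)})=\sum_{\ell<J}e_\ell^{(t)}$. The summands come from different calls, and each has mean zero given all earlier calls. They are thus uncorrelated, and
\[
\tn e^2\le L^2\sum_{\ell<J}V(k_\ell)\,\tn{w_\ell-w_{\ell+1}}^2 .
\]
On the first half of a window of level $\ell+1$, the two anchors coincide. On the second half, they differ by the $2^\ell$ updates made in the first half. Cauchy--Schwarz gives $\tn{w_\ell-w_{\ell+1}}^2\le4^\ell\eta^2\tn h^2$. As $4^\ell V(k_\ell)\le H^2\pi_\ell^2$, we get $\tn e^2\le\frac14\tn h^2$.

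By smoothness,
\begin{align*}
F(\beta^{(t+1)})&\le F(\beta^{(t)})-\tfrac\eta2\|\nabla F(\beta^{(t)})\|^2\\
&\quad-\tfrac\eta2(1-L\eta)\|h^{(t)}\|^2+\tfrac\eta2\|e^{(t)}\|^2 .
\end{align*}
We sum over $t$ and take expectations. Since $L\eta\le\frac12$, the last two terms have a non-positive total. Dividing by $\eta T/2$ gives the bound, and Lemma~\ref{lem:cost} gives the number of steps. \hfill$\blacksquare$

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:tight}}
\label{app:lower}

\emph{The chain.} For $\lambda\le\gamma\le L/4$, let $\zeta\in(0,1)$ solve $(1-\zeta)^2=\zeta\lambda/\gamma$. Then $2\sinh(\frac12\ln\frac1\zeta)=\sqrt{\lambda/\gamma}$, so $\ln\frac1\zeta\le\sqrt{\lambda/\gamma}\le1$. Put $P=\lceil\frac14\sqrt{\gamma/\lambda}\ln\frac1\epsilon\rceil$, which is at most $p/m$. Choose blocks $r_1,\ldots,r_P$ independently and uniformly. Let $x_j$ be the $j$-th coordinate of $\beta[r_j]$, let $x_0=1$, and define
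\[
F(\beta)=\frac\lambda2\|\beta\|^2+\frac\gamma2\sum_{j=1}^P(x_{j-1}-x_j)^2+\frac{\gamma(1-\zeta)}2x_P^2 .
\]
We call $\frac\gamma2(x_{j-1}-x_j)^2$ \emph{link} $j$, and the last term link $P+1$.

The gradient vanishes when $x_j=\zeta^j$ and all other coordinates are zero. The linear part of $F$ is $-\gamma x_1$, so $F(0)-F(\beta^*)=\gamma\zeta/2$. By strong convexity, every $\beta$ with $x_P=0$ satisfies
\[
\frac{F(\beta)-F(\beta^*)}{F(0)-F(\beta^*)}\ge\frac\lambda\gamma\,\zeta\cdot\zeta^{2(P-1)}\ge\frac4{e\kappa}\sqrt\epsilon>2\epsilon .
\]
Hence the output of the scheme must have $x_P=0$ with probability less than $\frac12$, over the seeds and the blocks $r_j$.

\emph{The first term.} Take $\gamma=(L-\lambda)/4$ and $F_i=F$ for all $i$. The gradients are $L$-Lipschitz. After $t$ steps, no party knows a coordinate outside $x_1,\ldots,x_t$. Therefore $N\ge P=\Omega(\sqrt\kappa\log\frac1\epsilon)$. If $c>\sqrt n/2$, then $m/(c\sqrt n)\le2$ and the theorem follows.

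\emph{The second term.} Let $c\le\sqrt n/2$. More than $n/2$ partitions have at most $2c$ holders. Fix one of them. Its holders store at most $2c^2\le n/2$ partitions, so some other partition with at most $2c$ holders shares no holder with it.

Take $\gamma=(L-\lambda)/(2n)$, which lies in $[\lambda,L/4]$. Give every $F_i$ the term $\frac\lambda2\|\beta\|^2$. Add $n$ times the odd links to the first of the two partitions, and $n$ times the even links to the second. The average is $F$. Links of equal parity involve disjoint coordinates, so every $F_i$ is convex with an $L$-Lipschitz gradient.

Let $U_j$ be the set of workers holding link $j$. Set $\tau_0=0$, and let $\tau_j$ be the first step after $\tau_{j-1}$ in which a member of $U_j$ uploads block $r_j$, or $\infty$ if there is none. We claim that during the steps $\tau_{j-1}<t\le\tau_j$:
\begin{itemize}
\item members of $U_j$ know only coordinates among $x_1,\ldots,x_j$;
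\item the other workers know only coordinates among $x_1,\ldots,x_{j-1}$, and so does the master until the uploads of step $\tau_j$ arrive.
\end{itemize}
By induction, nobody knows a coordinate beyond $x_{j-1}$ after step $\tau_{j-1}$. From there, only link $j$ can reveal $x_j$. Only link $j+1$ can then reveal $x_{j+1}$, and no member of $U_j$ holds it. Finally, $x_j$ can leave $U_j$ only in an upload of block $r_j$. This proves the claim. In particular, the output has $x_P=0$ if $\tau_P>N$.

Condition on the seeds, which fixes all uploaded block indices. Then $\tau_{j-1}$ is a function of $r_1,\ldots,r_{j-1}$, and $U_j$ uploads at most $2c$ blocks per step. Call $j$ \emph{fast} if $\tau_j$ is finite and $\tau_j-\tau_{j-1}\le m/(8c)$. This has probability at most $\frac14$. By Markov's inequality, with probability at least $\frac12$ fewer than $P/2$ indices are fast, and then $\tau_P>Pm/(16c)$. It follows that
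\[
N>\frac{Pm}{16c}=\Omega\Big(\frac m{c\sqrt n}\sqrt\kappa\,\log\frac1\epsilon\Big),
\]
which completes the proof of Theorem~\ref{thm:lower}.

\emph{The corollary.} Apply Theorem~\ref{thm:main} with
\[
b=\min\big\{\lfloor c/3\rfloor,\ \max\{2s,\lceil\sqrt m\rceil\}\big\}.
\]
Then $b\ge\max\{1,2s\}$ and $3b\le c$. Either $b\ge c/6$ or $b\ge\sqrt m$, so $m/(b\sqrt n)=O(1+m/(c\sqrt n))$. Since $\kappa\ge\max\{n,s^2\}$, we have $b=O(\sqrt\kappa)$ and $m/b\le\sqrt\kappa\,m/(b\sqrt n)$. The number of steps is therefore
\[
O\Big(\Big(1+\frac m{c\sqrt n}+\sqrt{\frac mn}\log^2n\Big)\sqrt\kappa\,\log\frac1\epsilon\Big).
\]
The third term is at most $\log^2n$. It is at most the first term if $m\le n/\log^4n$, and at most the second if $c\le\sqrt m/\log^2n$. \hfill$\blacksquare$

\end{document}
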